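# Adaptation Can Change the Rate of Convergence in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane (2022) showed that adapting a design to ancillary statistics improves a variance bound by a term of order $n^{-2}$. This paper determines how large the gain from adaptation can be in regression through the origin on $[-1,1]$, with independent errors from a known density. For every $r$ and all positive sequences $a_n=o(n)$ and $b_n=o(1/n)$, a smooth density with finite variance is constructed with two properties. An ancillary design with $r+1$ runs has mean squared error at most $e^{-a_n}$ for all large $n$. Every design with $r$ runs has worst-case mean squared error at least $b_n$ for infinitely many $n$, whatever the estimator. The case $r=1$ compares two runs with all *a priori* designs. These densities are artificial and have infinite Fisher information. A finite-sample version holds for densities with finite information and curvature. Neither condition on the sequences can be relaxed. Moreover, for any density with finite variance, a polynomial lower bound that holds for *a priori* designs at every $n$ also holds for sequential designs, up to a power of $\log n$.

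## 1. Introduction

When regression errors are not normal, the residuals indicate how informative the observations have been. Lane (2022) used this fact to construct relevant subset designs. These divide an experiment into runs and use ancillary statistics from earlier runs to adjust the allocation among fixed support points. His main theorem compares lower bounds on variance, and the improvement over the initial *a priori* design is of order $n^{-2}$. The design does not adapt at all when there is only one support point.

Two questions follow. How much can the actual risk fall when the error density and the use of the data are unrestricted? How many runs does it take to obtain the gain?

Both are studied here for a line through the origin. In this model the classical optimal design puts every observation at one point, so there appears to be nothing to adapt. Nevertheless, one additional run can take the risk from nearly the slowest possible rate to nearly the fastest. This can happen after any number of runs.

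### 1.1. Related Work

Conditioning on ancillary statistics goes back to Fisher (1934) and Efron and Hinkley (1978). Its use in design was developed in Lane (2020, 2021, 2022). Okamoto, Amari and Takeuchi (1991) give a higher order theory of sequential estimation. These works on design and sequential estimation concern regular models and leave the rate $1/n$ unchanged. For normal errors, Arias-Castro, Candès and Davenport (2013) show that adaptive linear measurements offer little even under sparsity.

Round hierarchies are known in communication complexity [Papadimitriou and Sipser (1984), Nisan and Wigderson (1993)] and in property testing [Canonne and Gur (2018)]. Large gains from adaptation are also known for quantum measurements [Goldar et al. (2026), Tebyanian and Sun (2026)]. The idea that one observation points to the next comes from the pointer-chasing problems of this literature. In those settings the response to a query can be engineered with considerable freedom. Here every response is $\theta x+\varepsilon$, with one error law for all $x$.

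The closest statistical construction is Theorem 1.7 of Compton and Valiant (2025). It uses fine structure in a known density to show that the two-point testing bound for location can be unattainable, and it involves no choice of design. The densities below are built from lacunary products of Fejér kernels, a variant of Riesz products [Zygmund (1959)]. I know of no earlier rate separation or run hierarchy for this regression model.

### 1.2. Summary of the Contributions

Section 2 gives limits on adaptation for every error density with finite variance. Section 3 constructs an error law and an ancillary design that exploits it.

Section 4 contains the main results. Theorem 1 gives errors arbitrarily close to normal errors for which $r+2$ observations in $r+1$ runs outperform any prescribed number of observations in $r$ runs. Theorem 2 gives a single density that separates the rates, with the lower bound holding on an infinite set of sample sizes. It also shows that any prescribed $o(n)$ number of runs can be insufficient. Proofs are in Section 6.

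## 2. Lower Bounds on Risk

Consider the model
$$
y_j=\theta x_j+\varepsilon_j,\qquad \theta\in\mathbb R,\quad x_j\in[-1,1], \tag{1}
$$
where the errors are independent with known density $f$.

**Definition 1.** A *design with $r$ runs* uses a random seed that is independent of the errors. Before each run, the size of the run (possibly zero) and its design points are chosen as measurable functions of the seed and the responses of earlier runs. The last run uses all that remain of the $n$ observations. A design is *ancillary* if the law of $(x_1,\dots,x_n)$ does not depend on $\theta$.

Let
$$
R_{n,r}(f)=\inf\ \sup_{\theta\in\mathbb R}\ \mathrm E_\theta(\hat\theta-\theta)^2,
$$
where the infimum is over all designs with $r$ runs and all estimators, which may use the seed. Thus $R_{n,1}$ covers all deterministic and random *a priori* designs, and $R_{n,n}$ covers all sequential designs. If $f$ has variance $\sigma^2$, the sample mean gives $R_{n,1}\le\sigma^2/n$.

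**Proposition 1.** *Let $f$ have finite variance.*

1. *$n^{-1}\log R_{n,n}(f)\to0$.*
2. *If $\liminf nR_{n,n}(f)=0$, then $nR_{n,1}(f)\to0$.*
3. *If $R_{n,1}(f)\ge cn^{-\beta}$ for all $n$ and some $c,\beta>0$, then $R_{n,n}(f)\ge c'(n\log n)^{-\beta}$ for all large $n$ and some $c'>0$.*

Parts 1 and 2 follow quickly from classical results. They leave room only for a sequential risk $e^{-o(n)}$ against an *a priori* risk $o(1/n)$. Part 3 shows that, under so large a gap, a polynomial *a priori* lower bound cannot hold at every $n$. Theorem 2 attains what these restrictions allow.

## 3. An Ancillary Design

The construction is first made on the circle $\mathbb T=\mathbb R/\mathbb Z$, in the model
$$
z_j=\vartheta x_j+V_j \pmod 1,\qquad \vartheta\in\mathbb R,\quad x_j\in[-1,1], \tag{2}
$$
where the $V_j$ are independent with density $w$.

### 3.1. Illustrative Setting

This subsection is informal. Suppose that $\omega V$ is close to $0$ modulo $1$ for an integer $\omega$. An observation at $x$ then reveals $x\omega\vartheta$ modulo $1$; say that it measures the frequency $x\omega$. Integer combinations of measured frequencies are also measured. A tiny frequency says nothing about $\vartheta$, and a huge one describes only its remote digits.

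Let $A_1\ll\dots\ll A_K$ be widely separated numbers. Suppose that each error carries a random label $(\lambda,\kappa)$, and that an observation at $x$ measures
$$
x(A_0-\lambda A_k)\quad(k=1,\dots,K)\qquad\text{and}\qquad xA_\kappa .
$$
The magnitudes of these frequencies are unpredictable. An *a priori* design is therefore unlikely to produce any combination of moderate size.

Now take $x_1=1/A_0$, read its label $\lambda_1$, and put $x_2=\lambda_1x_1$. Whatever the second label $\kappa_2$ may be,
$$
x_1(A_0-\lambda_1A_{\kappa_2})+x_2A_{\kappa_2}=1,
$$
so $\vartheta$ modulo $1$ has been measured. The general construction chains $r$ such cancellations.

### 3.2. General Setting

Fix integers $r,N\ge1$ and numbers $T\ge1$ and $0<\eta<1$. Integers $L,K,H$, a number $\rho>0$ and an integer $B$ will be chosen in that order. Put $M=HK$, $D=rH+10$ and
$$
A_{0,k}=A_0=B^{rH+1},\qquad A_{t,k}=B^{D\,2^{(t-1)K+k}}\quad(1\le t\le r,\ 1\le k\le K).
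$$

Divide $\mathbb T$ into the $M$ cells $[i/M,(i+1)/M)$. Label them by the pairs $(h,\kappa)\in\{1,\dots,H\}\times\{1,\dots,K\}$, and let $\zeta(v)$ be the label of the cell containing $v$. The set $\Omega_{h,\kappa}$ consists of the $rK+1$ integers
$$
\omega_{t,k}(h)=A_{t-1,k}-B^hA_{t,k}\quad(1\le t\le r,\ 1\le k\le K)\qquad\text{and}\qquad A_{r,\kappa}.
$$
Write $\chi(u)=e^{2\pi iu}$. The Fejér kernel $F(u)=\sum_{|l|\le L}\{1-|l|/(L+1)\}\chi(lu)$ satisfies $0\le F\le L+1$. Define
$$
w(v)=\prod_{\omega\in\Omega_{\zeta(v)}}F(M\omega v). \tag{3}
$$

**Algorithm 1.**

1. Observe $z_1$ at $x_1=1/(4TMA_0)$.
2. For $t=1,\dots,r$, let $\hat h_t$ be the first coordinate of $\zeta(z_t)$, and observe $z_{t+1}$ at $x_{t+1}=B^{\hat h_t}x_t$.
3. Let $\hat\kappa$ be the second coordinate of $\zeta(z_{r+1})$. Let $S\in[-1/2,1/2)$ be congruent modulo $1$ to
$$
\sum_{t=1}^rM\omega_{t,\hat\kappa}(\hat h_t)z_t+MA_{r,\hat\kappa}z_{r+1}.
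$$
4. Report $\hat\vartheta=4TS$.

**Proposition 2.** *The constants can be chosen, with $\rho\le\eta$, so that $w$ is a probability density and the following hold for all $|\vartheta|\le T$.*

1. *Algorithm 1 uses points in $(0,1]$, and $P(|\hat\vartheta-\vartheta|>\eta)\le\eta$.*
2. *Let $U$ be uniform on $[-\rho,\rho]$ and independent of the seed and errors. Take any design with $r$ runs and at most $N$ observations. The joint laws of the seed and responses under the parameters $\vartheta+U$ and $U$ are within $\eta$ in total variation.*

### 3.3. Real-Valued Errors

Fix $\Lambda\ge1$, $0<\tau\le1$ and a density $g$. Take $w$ from Proposition 2 with $T=\Lambda/\tau$. For $G\in\mathbb R$ and $V\in\mathbb T$, let $\langle G,V\rangle$ be the unique point of $(G-\tau,G]$ that is congruent to $\tau V$ modulo $\tau$. Define
$$
\varepsilon=\langle G,V\rangle+\varepsilon', \tag{4}
$$
where $G\sim g$, $V\sim w$ and $\varepsilon'$ are independent.

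The density of $\varepsilon'$ is proportional to $\exp\{-1/(1-u^2/s^2)\}$ on $(-s,s)$. The width $s\le\tau$ is so small that the laws of $V+\varepsilon'/\tau$ and $V$ on $\mathbb T$ are within $\eta/(r+1)$ in total variation. Clearly $|\varepsilon-G|\le2\tau$.

**Lemma 1.** *Let $f$ be the density of (4).*

1. *$f$ is infinitely differentiable, and is positive if $g$ is. Each ratio $f^{(i)}/f$ has finite moments of all orders under $f$.*
2. *In model (1), $r+1$ sequential observations in $(0,1]$ give an estimate in $[-\Lambda,\Lambda]$ with mean squared error at most $9\Lambda^2\eta$ for all $|\theta|\le\Lambda$.*
3. *Let $g$ and another density $g_0$ have Fisher information at most $\mu$. Let the errors have density $(1-q)g_0+qf$, where $0\le q\le1$. Every design with $r$ runs and $n\le N$ observations, and every estimator, satisfies*
$$
\sup_{|\theta|\le2\Lambda}\mathrm E_\theta(\hat\theta-\theta)^2\ge\frac1{n\mu+\pi^2/\Lambda^2}-C\eta,
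$$
*where $C$ depends only on $N$, $\mu$ and $\Lambda$.*

## 4. Main Results

**Theorem 1.** *Let $r,N\ge1$ and $0<\delta<1$. There is a positive, infinitely differentiable density $f$, with finite Fisher information and finite statistical curvature, such that:*

1. *an error with density $f$ can be coupled with a standard normal $G$ so that $|\varepsilon-G|\le\delta$;*
2. *$R_{n,r}(f)\ge(1-\delta)/n$ for every $n\le N$;*
3. *an ancillary design with $r+1$ runs and $r+2$ observations has risk at most $\delta$ for all $\theta$.*

Take $r=1$ and $\delta$ much smaller than $1/N$. With $N$ observations, no *a priori* design does appreciably better than it would under normal errors. Three observations do far better, provided that the third is placed after the first two have been seen.

The density in Theorem 1 depends on $N$. The next result uses one density for all sample sizes.

**Theorem 2.** *Let $a_n=o(n)$ and $b_n=o(1/n)$ be positive sequences.*

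1. *For every $r\ge1$ there is an infinitely differentiable density $f$ with finite variance such that*
$$
R_{n,r+1}(f)\le e^{-a_n}\quad\text{for all large }n,
$$
*while*
$$
R_{n,r}(f)\ge b_n\quad\text{for all }n\in[n_\ell,2^{n_\ell}],
$$
*for some sequence $n_\ell\to\infty$.*
2. *There is an infinitely differentiable density $f$ with finite variance such that, for infinitely many $n$,*
$$
R_{n,n}(f)\le e^{-a_n}\qquad\text{and}\qquad R_{n,\lceil a_n\rceil}(f)\ge b_n .
$$

*The upper bounds are attained by ancillary designs with points in $(0,1]$.*

For example, there is an error law under which two runs achieve risk $e^{-n/\log n}$, while no sequence of *a priori* designs achieves $o\{1/(n\log\log n)\}$.

**Remark 1.** By Proposition 1, $o(n)$ cannot be replaced by $O(n)$, and $o(1/n)$ cannot be replaced by $O(1/n)$. For $r=1$, $a_n=\sqrt n$ and $b_n=n^{-2}$, the lower bound cannot hold at every large $n$. A sequential risk $o(1/n)$ also forces infinite Fisher information, by inequality (5) below.

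### 4.1. Extension to Several Parameters

**Corollary 1.** *Consider $y=x^T\theta+\varepsilon$ on a compact region $\mathscr X\subset\mathbb R^p$ that contains the segments from $0$ to $p$ linearly independent points. For $r$, $a_n$ and $b_n$ as in Theorem 2, there is a smooth density with finite variance such that:*

1. *an ancillary design with $r+1$ runs has $\sup_\theta\mathrm E\|\hat\theta-\theta\|^2\le e^{-a_n}$ for all large $n$;*
2. *for every $c\ne0$, the minimax risk for $c^T\theta$ over designs with $r$ runs is at least $b_n$ for infinitely many $n$.*

## 5. Discussion

The order $n^{-2}$ in Lane (2022) reflects a fixed regular error law and a fixed set of support points. Without these restrictions, the gain from ancillary adaptation is as large as Proposition 1 permits, and no bounded number of runs captures it for every error law.

The examples are extremal constructions and are not practical proposals. They require exact knowledge of a highly oscillatory density, and design points of very different magnitudes near zero. Many available design points are essential. On a design space with $d$ points, taking $n$ observations at each point simulates any sequential design of size $n$.

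The upper bounds do not cover models with an intercept. It is also left open whether the logarithm in Proposition 1(3) is needed.

## 6. Technical Details

### 6.1. Proof of Proposition 1

Let $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\Delta_0(s)=\sup_{|t|\le s}d_H\{f,f(\cdot-t)\}$. Take any sequential design, and let $p_0,p_s$ be the densities of the data under $\theta=0$ and $\theta=s$. Integrating out the responses from last to first gives $\int\sqrt{p_0p_s}\ge\{1-\Delta_0(s)^2/2\}^n$.

The average of the two risks is at least $(s^2/4)\int\min(p_0,p_s)$, and $\int\min(p_0,p_s)\ge(\int\sqrt{p_0p_s})^2/2$. Hence
$$
R_{n,n}\ge\frac{s^2}{8}\{1-\Delta_0(s)^2/2\}^{2n}. \tag{5}
$$
Since $\Delta_0(s)\to0$ as $s\to0$, part 1 follows.

If the Fisher information $\mu$ is finite, then $\Delta_0(s)^2\le\mu s^2/4$, and (5) gives $\liminf nR_{n,n}>0$. So $\mu=\infty$ in part 2. Port and Stone (1974) prove that, if the errors have a finite absolute moment of some positive order, $n$ times the variance of the Pitman location estimator tends to $1/\mu$, with $1/\infty=0$. Placing all observations at $x=1$ proves part 2.

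The proof of part 3 combines Gaussian smoothing, as in Gupta et al. (2022), with a standard likelihood argument on a grid [Le Cam (1973)]. Assume that the errors are centred. Put
$$
f_s=f*N(0,s^2),\qquad d_s(t)=d_H\{f_s,f_s(\cdot-t)\},\qquad \Delta(s)=\max_{|t|\le s}d_s(t).
$$
The function $d_s$ is even and subadditive. Convolution contracts $d_H$, so comparison with the normal family gives $d_s(t)\le|t|/(2s)$.

*Step 1: an a priori design.* We claim that, for $s\le1/2$,
$$
R_{n+3,1}\le C\{s^2+\sqrt n\,s^{-8}e^{-n\Delta(s)^2/16}\}. \tag{6}
$$
Take three observations at $x=1$ and let $\tilde\theta$ be their median. Then $P(|\tilde\theta-\theta|>u)\le3\sigma^4/u^4$. Take $n$ more at independent uniform points of $[0,1]$, and add $N(0,s^2)$ noise to their responses. Maximize the likelihood of these $n$ observations over the points of $s^5n^{-1/2}\mathbb Z$ within $2/s$ of $\tilde\theta$. There are at most $5\sqrt n\,s^{-6}$ such points.

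If $|\tilde\theta-\theta|>1/s$, the error is at most $3|\tilde\theta-\theta|$, so this event contributes $O(s^2)$ to the risk. Otherwise the error is at most $3/s$, and some grid point $\theta^*$ is within $s^5n^{-1/2}$ of $\theta$. The laws of the $n$ observations under $\theta$ and $\theta^*$ are within $s^4$ in total variation.

Choose $t_0\in[0,s]$ with $d_s(t_0)=\Delta(s)$. Subadditivity gives $d_s(t)^2+d_s(t+t_0)^2\ge\Delta(s)^2/2$. Therefore, for $u\ge2s$,
$$
\int_0^1d_s(xu)^2\,dx\ge\frac1{2u}\int_0^{u-t_0}\{d_s(t)^2+d_s(t+t_0)^2\}\,dt\ge\Delta(s)^2/8.
$$
Under $\theta^*$, a grid point at distance at least $2s$ from $\theta^*$ thus has likelihood at least that of $\theta^*$ with probability at most $e^{-n\Delta(s)^2/16}$. A union bound proves (6).

*Step 2: each scale carries little information.* For small $s$, take $n=\lfloor c_1s^{-2/\beta}\rfloor$, with $c_1$ so small that $c(n+3)^{-\beta}\ge2Cs^2$. The hypothesis and (6) give
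$$
\Delta(s)^2=O\{s^{2/\beta}\log(1/s)\}.
$$

*Step 3: summing the scales.* Let $G$ be standard normal. Convexity of $d_H^2$ and the bound $d_s(t)\le(1+|t|/s)\Delta(s)$ give
$$
d_H(f_s,f_{2s})^2\le\mathrm E\,d_s(\sqrt3\,sG)^2\le8\Delta(s)^2.
$$
Since $f_s\to f$ in $L^1$,
$$
\Delta_0(s)\le\Delta(s)+2d_H(f,f_s)\le\Delta(s)+6\sum_{i\ge1}\Delta(2^{-i}s)=O\{s^{1/\beta}\sqrt{\log(1/s)}\}.
$$
Taking $s=(n\log n)^{-\beta/2}$ in (5) proves part 3. $\square$

### 6.2. Proof of Proposition 2(1)

Choose $L\ge4T^2(r+1)^2/\eta^3$, and choose $K,H$ by Lemma 2 below. Choose $\rho\le\eta$ so that
$$
6\rho M(N+r+1)(L+1)^{rK+1}\le\eta/8. \tag{7}
$$
Finally take $B$ large. In Sections 6.2–6.4, implied constants may depend on all the earlier choices, but not on $B$ or the design.

The moduli of the members of $\Omega_{h,\kappa}$ are distinct powers of $B$, up to factors $1+O(1/B)$. Hence no nontrivial integer combination of them with coefficients bounded by $L+1$ vanishes. Expanding (3) and integrating over a cell shows that every cell has mass $1/M$. Thus $w$ is a density and $\zeta(V)$ is uniform.

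The same expansion gives $\mathrm E[\chi(M\omega V)\mid\zeta(V)]=L/(L+1)$ for $\omega\in\Omega_{\zeta(V)}$. Let $\|u\|$ denote the distance from $u$ to $\mathbb Z$. Since $1-\cos2\pi u\ge8\|u\|^2$,
$$
\mathrm E\big[\|M\omega V\|^2\mid\zeta(V)\big]\le\frac1{8(L+1)}. \tag{8}
$$

Algorithm 1 has $0<x_t\le1/(TB)$, so $|x_t\vartheta|\le\rho$. By (7) and the bound $w\le(L+1)^{rK+1}$, with probability at least $1-\eta/2$ no $V_t$ is within $\rho$ of a cell boundary. On that event $\zeta(z_t)=\zeta(V_t)=(h_t,\kappa_t)$ for all $t$. With $\kappa=\kappa_{r+1}$, the following sum telescopes:
$$
\sum_{t=1}^rx_t\omega_{t,\kappa}(h_t)+x_{r+1}A_{r,\kappa}=x_1A_0.
$$
Consequently $S\equiv\vartheta/(4T)+\nu$ modulo $1$, where
$$
\nu=\sum_{t=1}^rM\omega_{t,\kappa}(h_t)V_t+MA_{r,\kappa}V_{r+1}.
$$
Conditioning on all the labels and applying (8) gives $\mathrm E\|\nu\|^2\le(r+1)^2/\{8(L+1)\}$. Hence $\|\nu\|<\eta/(4T)$ with probability at least $1-\eta/2$. Since $|\vartheta/(4T)|\le1/4$, the two events together imply $|\hat\vartheta-\vartheta|\le\eta$. $\square$

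### 6.3. The Frequencies Available in $r$ Runs

Consider a design in model (2) with $r$ runs and $N$ observations, numbered in run order. Fix the seed and the parameter. Write $(h_j,\kappa_j)=\zeta(V_j)$ and $\lambda_j=B^{h_j}$.

An *array* $c$ consists of integers $c_{j,t,k}$ and $c_{j,*}$, one for each frequency of each observation. Put
$$
Z(c)=\sum_jx_j\Big\{\sum_{t,k}c_{j,t,k}(A_{t-1,k}-\lambda_jA_{t,k})+c_{j,*}A_{r,\kappa_j}\Big\}.
$$
Observation $j$ is *small* if $|x_j|\le B^{-1/2}$. An array is *small* if it vanishes on all observations that are not small.

**Lemma 2.** *Given $r,N,L,\eta$, one can choose $K$ and then $H$ so that the following holds for all large $B$, uniformly over designs, seeds and parameters. With probability at least $1-\eta/8$, every array with entries bounded by $L$ and $|Z(c)|\le B$ is small and satisfies $|Z(c)|\le1/B$.*

*Proof.* Put $L_j=3^{N-j}L$. For sets $I,I'$ of observations, let $\mathcal E(I,I')$ be the set of sums
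$$
\sum_{i\in I}l_ix_i+\sum_{i\in I'}l_i'\lambda_ix_i
$$
with integer coefficients bounded by $2L_0$. It has at most $m=(4L_0+1)^{2N}$ elements. This bound does not involve $K$, $H$ or $B$.

Set $c_{i,r+1,k}=c_{i,*}\mathbf 1\{\kappa_i=k\}$. Grouping terms by scale gives
$$
Z(c)=A_0\sum_{i,k}c_{i,1,k}x_i+\sum_{t=1}^r\sum_{k=1}^Ke_{t,k}(c)A_{t,k},
\qquad
e_{t,k}(c)=\sum_i(c_{i,t+1,k}-\lambda_ic_{i,t,k})x_i. \tag{9}
$$

**Step 1: three likely events.** Let $I_j$ be the set of observations in the runs up to and including that of $j$.

*Event $E_1$.* For every $j$ with $x_j\neq0$, and every nonzero $e\in\{1\}\cup\mathcal E(I_j,I_j\setminus\{j\})$, the ratio $|\lambda_jx_j/e|$ lies outside $[1/B,B]$.

Condition on the earlier runs and on the other errors in the run of $j$. Then $x_j$ and the numbers $e$ are fixed, while $h_j$ is uniform. Each $e$ excludes at most three values of $h_j$. Thus $P(E_1^c)\le3N(m+1)/H$.

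*Event $E_2$.* For every $j$, and every array $c$ on observations $1,\dots,j$ with entries bounded by $L_0$,
$$
|Z(c)|\le2B\ \Longrightarrow\ |\lambda_jW|\le B^{-3},\qquad\text{where }W=x_j\sum_{t,k}c_{j,t,k}A_{t,k}.
$$

Given $V_1,\dots,V_{j-1}$ and $\kappa_j$, we have $Z(c)=Z'-B^{h_j}W$ with $Z'$ and $W$ fixed. At most five values of $h$ satisfy $B^{-3}<|B^hW|\le B^2$. At most one satisfies both $|B^hW|>B^2$ and $|Z'-B^hW|\le2B$. Thus $P(E_2^c)\le6N(2L_0+1)^{N(rK+1)}/H$.

*Event $E_3$.* For every $j$, the index $\kappa_j$ is not *exceptional* for $j$, in the sense defined next.

Let $\mathcal E_j=\mathcal E(\{1,\dots,j\},\{1,\dots,j-1\})$. Call a pair $\alpha=(t,k)$, with $1\le t\le r$, *linked* if
$$
|eA_\alpha|/|e'A_{\alpha'}|\in[1/B,B]
$$
for some other such pair $\alpha'$ and some nonzero $e,e'\in\mathcal E_j$. A nonzero difference $2^i-2^{i'}$ determines $(i,i')$, and $D>2$. Each $(e,e')$ therefore accounts for at most one $(\alpha,\alpha')$. So at most $m^2$ pairs are linked.

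An index $k$ is exceptional *of the first kind* if any of the following holds:

- $k\in\{\kappa_1,\dots,\kappa_{j-1}\}$;
- some pair $(t,k)$ is linked;
- $B^{-3}<|e|A_{t,k}\le B^{rH+3}$ for some $t\ge1$ and some $e\in\mathcal E_j$.

Distinct scales differ by a factor of at least $B^{2D}$, so each $e$ satisfies the last condition for at most one pair. There are thus at most $N+m^2+m$ indices of the first kind.

For each integer $\gamma$ with $1\le|\gamma|\le L_j$, let $\mathcal G_\gamma$ be the set of indices $k$, not of the first kind, such that
$$
|\gamma x_jA_{r,k}+Z(u)|\le2B \tag{10}
$$
for some array $u$ on $1,\dots,j-1$ with entries bounded by $L_j$. Let $u^k$ be the first such array in a fixed ordering. The *signature* of $k$ is the list of the numbers $e_\alpha(u^k)$ over linked $\alpha$. There are at most $m^{m^2}$ signatures.

An index is exceptional *of the second kind* if, for some $\gamma$, it is the only member of $\mathcal G_\gamma$ with its signature. In all, at most
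$$
Q=N+m^2+m+2L_0m^{m^2}
$$
indices are exceptional. They are determined by $V_1,\dots,V_{j-1}$, so $P(E_3^c)\le NQ/K$.

Since $Q$ does not involve $K$ or $H$, we may choose $K$ and then $H$ so that $E_1\cap E_2\cap E_3$ has probability at least $1-\eta/8$. The rest of the proof takes place on this event.

**Step 2: removing the frequency $x_jA_{r,\kappa_j}$.** Let $k=\kappa_j$. Suppose that (10) holds for some $1\le|\gamma|\le L_j$ and some array $u$ as above. We show that observation $j$ is small, and that there is a small array $v$ on $1,\dots,j-1$, with entries bounded by $2L_j$, such that
$$
\gamma x_jA_{r,k}+Z(v)=O(B^{-3}). \tag{11}
$$

By $E_3$, the index $k$ lies in $\mathcal G_\gamma$, and some other $k'\in\mathcal G_\gamma$ has the same signature. Put $d=u^k-u^{k'}$. Then
$$
|\gamma x_jA_{r,k}-\gamma x_jA_{r,k'}+Z(d)|\le4B.
$$
By (9), the expression inside the modulus equals $O(A_0)+\sum_\alpha\tilde e_\alpha A_\alpha$, where
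$$
\tilde e_\alpha=e_\alpha(d)+\gamma x_j\big(\mathbf 1\{\alpha=(r,k)\}-\mathbf 1\{\alpha=(r,k')\}\big)\in\mathcal E_j.
$$
The signatures agree, and neither $(r,k)$ nor $(r,k')$ is linked. So $\tilde e_\alpha=0$ for every linked $\alpha$.

The nonzero terms $\tilde e_\alpha A_\alpha$ therefore have pairwise ratios of moduli outside $[1/B,B]$. Their sum is at least half the largest of them in modulus, so each is $O(B^{rH+1})$. As $k$ is not exceptional,
$$
|\tilde e_{t,k}|A_{t,k}\le B^{-3}\qquad(1\le t\le r). \tag{12}
$$

Let $v$ retain the entries $d_{i,t,k}$, $t\le r$, for this one index $k$, and let all its other entries be zero. Write $d_{i,t}=d_{i,t,k}$ for $i<j$ and $t\le r$. Put $d_{j,r+1}=\gamma$, and let all other $d_{i,t}$ be zero. Since $k\notin\{\kappa_1,\dots,\kappa_{j-1}\}$,
$$
\tilde e_{t,k}=\sum_id_{i,t+1}x_i-\sum_id_{i,t}\lambda_ix_i \tag{13}
$$
and
$$
\gamma x_jA_{r,k}+Z(v)=A_0\sum_id_{i,1}x_i+\sum_{t=1}^r\tilde e_{t,k}A_{t,k}. \tag{14}
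$$

*Smallness.* By $E_1$, the nonzero numbers $|\lambda_ix_i|$ have pairwise ratios outside $[1/B,B]$. The second sum in (13) is $O(1)$, because the first sum and $\tilde e_{t,k}$ are. Hence $|\lambda_ix_i|=O(1)$ whenever $d_{i,t}\ne0$ and $t\le r$. Applying $E_1$ with $e=1$ improves this to $|\lambda_ix_i|<1/B$, so $v$ is small. Equation (13) with $t=r$ then gives $\gamma x_j=O(1/B)$, so observation $j$ is small.

*The number of runs.* For $t\le r$, call $(i,t)$ *active* if $d_{i,t}\ne0$ and $|\lambda_ix_i|A_{t,k}>B^{-3}$. This product then exceeds $B$, because $\lambda_ix_i\in\mathcal E_j$ and $k$ is not exceptional.

Suppose that some $(i,t)$ is active. For this $t$, choose such an $i$ in the latest possible run. The terms of (13) with indices in $I_i$ add up to $e-d_{i,t}\lambda_ix_i$ for some $e\in\mathcal E(I_i,I_i\setminus\{i\})$. By $E_1$, this has modulus at least $|\lambda_ix_i|/2$, which exceeds $B/(2A_{t,k})$.

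The terms $d_{i',t}\lambda_{i'}x_{i'}$ from later runs are not active, so they total $O(B^{-3}/A_{t,k})$. In view of (12), some observation $i'$ in a later run must have
$$
d_{i',t+1}\ne0\qquad\text{and}\qquad|x_{i'}|A_{t,k}\ge1.
$$
If $t<r$, then $(i',t+1)$ is active. If $t=r$, then $i'=j$.

Starting from an active pair with $t=1$, this argument would produce $r+1$ different runs. Hence no pair $(i,1)$ is active. It follows that $A_0|x_i|\le|\lambda_ix_i|A_{1,k}\le B^{-3}$ whenever $d_{i,1}\ne0$. Now (12) and (14) give (11).

**Step 3: induction.** We prove the following statement for $j=0,\dots,N$:

> Every array $c$ on $1,\dots,j$ with entries bounded by $L_j$ and $|Z(c)|\le B+N-j$ is small and has $|Z(c)|\le jB^{-2}$.

The case $j=0$ is trivial. Let $c$ be such an array, with $j\ge1$.

If some $c_{j,t,k}$ with $t\le r$ is nonzero, let $A$ be the largest corresponding scale $A_{t,k}$. Then $|W|\ge|x_j|A/2$, and $E_2$ gives $|x_j|A\le B^{-3}$. So observation $j$ is small, and these entries contribute $O(B^{-3})$ to $Z(c)$.

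Let $\gamma=c_{j,*}$, and let $u$ be the restriction of $c$ to $1,\dots,j-1$. If $\gamma=0$, put $v=0$. Otherwise (10) holds with $k=\kappa_j$, so Step 2 shows that $j$ is small and supplies $v$. In either case
$$
Z(c)=Z(u-v)+O(B^{-3}).
$$
The entries of $u-v$ are bounded by $3L_j=L_{j-1}$, and $|Z(u-v)|\le B+N-j+1$. By induction, $u-v$ is small and $|Z(u-v)|\le(j-1)B^{-2}$. Therefore $c$ is small and $|Z(c)|\le jB^{-2}$.

The case $j=N$ proves the lemma. $\square$

### 6.4. Proof of Proposition 2(2)

Pad the last run so that there are $N$ observations, and fix the seed. Each $x_j$ is then a function of $z_1,\dots,z_{j-1}$. Define
$$
p_\vartheta(z)=\mathrm E_U\prod_jw\{z_j-x_j(\vartheta+U)\},\qquad p_*(z)=\mathrm E_U\prod_{j\text{ small}}w(z_j-x_jU).
$$
Both are probability densities on $\mathbb T^N$. The second describes the experiment in which observations that are not small return uniform noise. It does not depend on $\vartheta$, so it suffices to show that $p_\vartheta$ is within $\eta/2$ of $p_*$ for every $|\vartheta|\le T$.

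Let $\mathcal A$ be the set of $z$ with two properties:

- each $z_j-x_j\vartheta$ is more than $2\rho$ from the cell boundaries;
- the conclusion of Lemma 2 holds for the points $x_j$ and the labels $\zeta(z_j-x_j\vartheta)$.

Under $p_\vartheta$ we have $z_j-x_j\vartheta=V_j+x_jU$. If every $V_j$ is more than $3\rho$ from the boundaries, the first property holds and the labels equal $\zeta(V_j)$. By (7) and Lemma 2, applied conditionally on $U$, the complement of $\mathcal A$ has probability at most $\eta/4$.

Fix $z\in\mathcal A$ and $|u|\le\rho$. The point $z_j-x_j(\vartheta+u)$ has the same label as $z_j-x_j\vartheta$. For small $j$, so does $z_j-x_ju$, provided that $TB^{-1/2}\le\rho$. Both products can therefore be expanded using the same frequencies. With $\phi(s)=\mathrm E\chi(-sU)$,
$$
p_\vartheta(z)=\sum_c a_c(z)\,\chi\{-MZ(c)\vartheta\}\,\phi\{MZ(c)\},\qquad
p_*(z)=\sum_{c\text{ small}}a_c(z)\,\phi\{MZ(c)\}.
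$$
The sums are over arrays with entries bounded by $L$. The coefficients are the same in both sums and satisfy $|a_c(z)|\le1$.

Terms with $|Z(c)|>B$ are $O(1/B)$, since $|\phi(s)|\le1/(\rho|s|)$. Every other array is small and has $|Z(c)|\le1/B$. Its terms in the two sums differ by at most $2\pi MT/B$.

The number of arrays does not depend on $B$, so $|p_\vartheta-p_*|=O(1/B)$ uniformly on $\mathcal A$. Hence, for large $B$,
$$
\int(p_\vartheta-p_*)_+\le\eta/4+O(1/B)\le\eta/2.\qquad\square
$$

### 6.5. Proof of Lemma 1

The variable $\langle G,V\rangle$ has density $w(y/\tau)\,\tau^{-1}\int_y^{y+\tau}g$, which is positive almost everywhere if $g$ is positive. Let $k$ be the density of $\varepsilon'$. Convolution with $k$ gives smoothness and positivity. Also
$$
(f^{(i)}/f)(\varepsilon)=\mathrm E[(k^{(i)}/k)(\varepsilon')\mid\varepsilon].
$$
The ratio $k^{(i)}/k$ has all moments under $k$, so Jensen's inequality completes part 1.

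For part 2, note that $y_j/\tau\equiv x_j\theta/\tau+V_j+\varepsilon_j'/\tau$ modulo $1$. Apply Algorithm 1 to these values, and truncate $\tau\hat\vartheta$ to $[-\Lambda,\Lambda]$. By Proposition 2(1) and the choice of $\varepsilon'$, the error exceeds $\eta$ with probability at most $2\eta$. The risk is thus at most $\eta^2+8\Lambda^2\eta\le9\Lambda^2\eta$.

For part 3 we may assume $|\hat\theta|\le2\Lambda$. Give $\theta_0$ the prior density $\Lambda^{-1}\cos^2\{\pi\theta_0/(2\Lambda)\}$ on $[-\Lambda,\Lambda]$, whose Fisher information is $\pi^2/\Lambda^2$. Put $\theta=\theta_0+\tau U$.

Let $J_j$ be Bernoulli$(q)$. Let $G_j$ have density $g_0$ if $J_j=0$, and density $g$ if $J_j=1$. Enlarge observation $j$ to
$$
J_j,\qquad \varepsilon_j',\qquad Y_j=x_j\theta+G_j,\qquad z_j=x_j\theta/\tau+V_j\pmod1.
$$
The original response is $Y_j$ if $J_j=0$, and $\langle Y_j,z_j\rangle+\varepsilon_j'$ if $J_j=1$. So the design and estimator can be run in this enlarged experiment. We modify it twice.

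First, replace $\theta$ by $\theta_0$ in each $Y_j$. A shift by $t$ moves $g$ or $g_0$ by at most $|t|\sqrt\mu$ in total variation. Coupling the observations one at a time bounds the total change by $N\eta\sqrt\mu$.

Second, replace $\theta/\tau=\theta_0/\tau+U$ by $U$ in each $z_j$. For fixed $\theta_0$, the variables $J_j,G_j,\varepsilon'_j$ can be regarded as part of the seed of a design with $r$ runs in model (2). Since $|\theta_0/\tau|\le T$, Proposition 2(2) bounds this change by $\eta$.

In the resulting experiment, $U,V_j,J_j,\varepsilon_j'$ can all be regarded as a seed independent of $\theta_0$. The parameter enters only through $Y_j=x_j\theta_0+G_j$. The score is a sum of $n$ martingale differences, each with variance at most $\mu$.

The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean information in the data. Here it gives
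$$
\mathrm E(\hat\theta-\theta_0)^2\ge\frac1{n\mu+\pi^2/\Lambda^2}.
$$
This loss is at most $9\Lambda^2$, and it differs from $(\hat\theta-\theta)^2$ by at most $7\Lambda\eta$. Undoing the two modifications proves part 3. $\square$

### 6.6. Proof of Theorem 1

Let $g$ be the standard normal density and put $\tau=\delta/2$. Choose $\Lambda\ge1$ so that
$$
\pi^2/\Lambda^2\le\delta/2,\qquad \mathrm E\big[(|G|+1+\Lambda)^2;\ |G|+1>\Lambda\big]\le\delta/2.
$$
Apply Lemma 1 with $\mu=q=1$, and with $\eta$ so small that $C\eta\le\delta/(2N)$ and $9\Lambda^2\eta\le\delta/2$. This gives the regularity of $f$ and parts 1 and 2.

For part 3, add to the first run one observation $y_0$ at $x=1$. Apply the rule of Lemma 1(2) to the residuals
$$
y_j-x_jy_0=x_j(\theta-y_0)+\varepsilon_j,
$$
and add its output to $y_0$. The first point of that rule is fixed in advance, so $r+1$ runs suffice. The residuals equal $\varepsilon_j-x_j\varepsilon_0$, so the design is ancillary.

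The event $|\varepsilon_0|\le\Lambda$ contributes at most $9\Lambda^2\eta\le\delta/2$ to the risk. On its complement the error is at most $|\varepsilon_0|+\Lambda$, which contributes at most $\delta/2$. $\square$

### 6.7. Proof of Theorem 2

Increasing $a_n$ only strengthens the theorem, so assume $a_n\to\infty$. Let $g$ be proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. The error density will be
$$
f(y)=\sum_{\ell\ge1}q_\ell f_\ell(y-10\ell).
$$
Here $f_1=g$, and each later $f_\ell$ comes from Lemma 1 with $\Lambda=\tau=1$. Every $f_\ell$ is thus supported in $[-3,3]$.

The weights will satisfy $q_2=1/8$, $q_{\ell+1}\le q_\ell/2$ and $q_1=1-\sum_{\ell\ge2}q_\ell\ge3/4$. Then $f$ is smooth and has a finite fourth moment. An error drawn from component $\ell$ is said to have *level* $\ell$.

**Construction for part 1.** Whenever $q_\ell$ has been chosen, $\ell\ge2$, choose an integer $m_\ell$, larger than its predecessors, such that
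$$
q_\ell\lfloor n/(2r+2)\rfloor\ge2a_n\qquad\text{for all }n\ge m_\ell. \tag{15}
$$
Suppose that $f_1,\dots,f_{\ell-1}$ and $q_\ell$ have been chosen. Let $\mu_\ell$ be the largest Fisher information of these densities, and put $v_\ell(n)=1/(n\mu_\ell+\pi^2)$. Make the following choices in order.

1. Choose $n_\ell\ge\ell$ with $b_n\le v_\ell(n)/3$ for all $n\ge n_\ell$. Put $N_\ell=2^{n_\ell}$.
2. Choose $q_{\ell+1}\le q_\ell/2$ with $32N_\ell q_{\ell+1}\le v_\ell(N_\ell)/3$. This fixes $m_{\ell+1}$.
3. Choose $\eta_\ell\le e^{-m_{\ell+1}}$ so that the term $C\eta_\ell$ of Lemma 1(3), for $N_\ell$ and $\mu_\ell$, is at most $v_\ell(N_\ell)/3$.
4. Construct $f_\ell$ with the parameters $r,N_\ell,\eta_\ell$.

**Lower bound.** Let $n_\ell\le n\le N_\ell$. Restrict $\theta$ and $\hat\theta$ to $[-2,2]$, so that the loss is at most $16$. The density $f$ is within $2q_{\ell+1}$ in total variation of the normalized mixture of its first $\ell$ components. Replacing $f$ by that mixture changes the risk by at most $32nq_{\ell+1}$.

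By convexity, the normalized mixture of the first $\ell-1$ components has Fisher information at most $\mu_\ell$. After subtracting $10\ell$ from the responses, Lemma 1(3) applies. Hence
$$
R_{n,r}(f)\ge v_\ell(n)-\tfrac23v_\ell(N_\ell)\ge b_n.
$$

**Upper bound.** Let $m_\ell\le n<m_{\ell+1}$. Include in the first run $\lceil n/2\rceil$ pilot observations at $x=1$, and let $\tilde\theta$ be their median minus $10$.

If more than half of the pilot errors have level $1$, then $|\tilde\theta-\theta|\le1$. By Hoeffding's inequality, this fails with probability at most $e^{-n/16}$. Also $\mathrm E|\tilde\theta-\theta|^4=O(n)$. The final estimate will lie within $1$ of $\tilde\theta$. By the Cauchy–Schwarz inequality, the event $|\tilde\theta-\theta|>1$ therefore contributes $O(\sqrt n\,e^{-n/32})$ to the risk.

When $|\tilde\theta-\theta|\le1$, a residual $y-x\tilde\theta$ lies in $[10\ell-4,10\ell+4]$ exactly when its error has level $\ell$. Run the rule of Lemma 1(2) for $f_\ell$, replicating each of its $r+1$ points $\lfloor n/(2r+2)\rfloor$ times. From each run, pass to the rule the first residual in that interval, minus $10\ell$. Report $\tilde\theta$ plus the output of the rule. If some run has no such residual, report $\tilde\theta$.

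By (15), this last event has probability at most $(r+1)e^{-2a_n}$ when $|\tilde\theta-\theta|\le1$. Given that it does not occur, the errors passed to the rule are independent with density $f_\ell$. The risk is thus at most
$$
O(\sqrt n\,e^{-n/32})+4(r+1)e^{-2a_n}+9\eta_\ell .
$$
Since $\eta_\ell\le e^{-n}$ and $a_n=o(n)$, this is at most $e^{-a_n}$ for large $n$. The design depends on the data only through residuals whose law is free of $\theta$, so it is ancillary.

**Part 2.** Repeat the construction without the numbers $m_\ell$. In choice 1, require also that $q_\ell n_\ell\ge48(a_{n_\ell}+2)$, and put $N_\ell=n_\ell$. In choice 3, take $\eta_\ell\le e^{-n_\ell}$. Construct $f_\ell$ with $r_\ell=\lceil a_{n_\ell}\rceil$ in place of $r$. The same lower bound gives $R_{n_\ell,r_\ell}\ge b_{n_\ell}$.

For the upper bound at $n=n_\ell$, use the same pilot. Then observe one at a time, repeating the current point of the rule until a residual in $[10\ell-4,10\ell+4]$ appears. Given a successful pilot, the rule is left unfinished only if at most $r_\ell$ of the remaining $\lfloor n/2\rfloor$ errors have level $\ell$.

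The expected number of such errors is at least $q_\ell n/3$, which is at least $2r_\ell$. By Chernoff's bound, the probability of not finishing is at most $e^{-q_\ell n/24}\le e^{-2a_n}$. The risk is again at most $e^{-a_n}$ for large $\ell$. $\square$

### 6.8. Proof of Corollary 1

Apply Theorem 2(1) with
$$
a_n'=\sqrt n+\max_{i<p(n+1)}a_i=o(n),\qquad b_n'=(b_n/n)^{1/2}=o(1/n).
$$
Let $v_1,\dots,v_p$ be the independent points. Estimate the quantities $v_i^T\theta$ in parallel, using $\lfloor n/p\rfloor$ observations on each segment. The resulting risk for $\theta$ is $O(e^{-a'_{\lfloor n/p\rfloor}})$, which is at most $e^{-a_n}$ for large $n$.

For the lower bound, choose $u$ with $c^Tu\ne0$ and $|x^Tu|\le1$ on $\mathscr X$. On the line $\theta=tu$, every design with $r$ runs becomes such a design for model (1). The risk for $c^T\theta$ is therefore at least $(c^Tu)^2b_n'$ for infinitely many $n$. Finally, $b_n'/b_n\to\infty$. $\square$
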